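# The Franz–Parisi bound without convexity: a counterexample and a sharp substitute

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Alaoui and Krzakala bounded the Franz–Parisi potential of the spiked Wigner model by interpolation, and noted that their argument covers tensors of even order. We determine how far it extends among Gaussian spiked tensor models of fixed order and rank whose spike has bounded i.i.d. rows. Their two-parameter bound holds for all priors and signal strengths if and only if the covariance of the model is convex on the positive semidefinite cone. It therefore fails for asymmetric matrices, and for symmetric tensors of order three and rank two. Its main consequence nevertheless holds in every model: at positive semidefinite overlaps, the Franz–Parisi potential is at most the replica-symmetric potential. We prove a matching lower bound at every linearly stable fixed point of state evolution whose potential is not exceeded at a larger fixed point. Such fixed points may be metastable.

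## 1 Introduction

The Franz–Parisi potential [FP95] measures the posterior weight of the configurations that have a prescribed overlap with a planted signal. In [EK18], an interpolation bound on this potential leads to the replica formula for the spiked Wigner model. The interpolation discards a remainder whose sign comes from convexity. As its authors point out, the adaptive method of [BM19] does not remove this restriction, because the constrained system is no longer a posterior. We ask what remains of the bound without convexity.

We work with a general finite-rank model. The spike $x^*\in\mathbb R^{N\times k}$ has i.i.d. rows drawn from a prior $P$ of bounded support. For finitely many orders $p\ge2$, one observes
$$Y_p=N^{-(p-1)/2}(x^*)^{\otimes p}A_p+W_p. \tag{1}$$
Here $\otimes$ is the Kronecker product, $A_p$ is a fixed matrix with $k^p$ rows, and the entries of the $W_p$ are independent standard Gaussians.

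We write $A\cdot B$ and $|A|$ for the Frobenius product and norm, and $\mathbb S_+$ for the cone of positive semidefinite $k\times k$ matrices. The overlap of two configurations is $R(x,x')=x^\top x'/N$. The process $H(x)=\sum_pN^{-(p-1)/2}W_p\cdot x^{\otimes p}A_p$ has covariance $N\xi(R(x,x'))$, where
$$\xi(R)=\sum_p (A_pA_p^\top)\cdot R^{\otimes p}. \tag{2}$$
Writing $R^{ab}$ for the entries of $R$, the main examples are:

- the spiked Wigner model, with $k=1$ and $\xi(R)=\lambda R^2/2$;
- symmetric tensors of order $p$ and rank $k$, with $\xi(R)=\lambda\sum_{a,b}(R^{ab})^p$;
- asymmetric rank-one tensors, with $k=p$ and $\xi(R)=\lambda\prod_aR^{aa}$.

Let $\nu_N$ be a deterministic probability measure on a ball $\{|x|^2\le K^2N\}$, with $K$ fixed. For $M\in\mathbb R^{k\times k}$, set
$$Z_N(M,\epsilon)=\int \mathbf 1\{|R(x,x^*)-M|\le\epsilon\}\,e^{H(x)+N\xi(R(x,x^*))-\frac N2\xi(R(x,x))}\,d\nu_N(x),$$
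and let $Z_N$ be the same integral without the indicator. The *Bayes-optimal case* is $\nu_N=P^{\otimes N}$. In that case $Z_N(M,\epsilon)/Z_N$ is a posterior probability.

We do not assume that the Franz–Parisi potential $\Phi$ exists as a limit, and we use the following conventions.

- $\Phi(M)\le a$ means that for every $a'>a$ there is $\epsilon>0$ such that $\Pr(Z_N(M,\epsilon)>e^{Na'})\to0$.
- $\Phi(M)\ge a$ means that $\Pr(Z_N(M,\epsilon)<e^{Na'})\to0$ for all $a'<a$ and all $\epsilon>0$.

Let $X\sim P$ and $z\sim\mathcal N(0,I_k)$ be independent. For $r\in\mathbb S_+$ and $h\in\mathbb R^{k\times k}$, put
$$\bar\psi(r,h)=\mathbb E\log\int e^{x\cdot r^{1/2}z+x\cdot hX-\frac12x\cdot rx}\,dP(x),\qquad \psi(r)=\bar\psi(r,r).$$
With $\theta(q)=\nabla\xi(q)\cdot q-\xi(q)$, the replica-symmetric potential and the replica formula are
$$F(q)=\psi(\nabla\xi(q))-\tfrac12\theta(q),\qquad \phi_{\mathsf{RS}}=\sup_{q\in\mathbb S_+}\inf_{r\in\mathbb S_+}\Big\{\tfrac12\xi(q)+\psi(r)-\tfrac12r\cdot q\Big\}.$$
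In this notation, the bound of [EK18] for the Wigner model reads
$$\Phi(M)\le\bar F(M,q):=\bar\psi(\nabla\xi(q),\nabla\xi(M))-\theta(M)+\tfrac12\theta(q)\quad\text{for all }q\in\mathbb S_+. \tag{3}$$
Our first result gives its exact range of validity.

**Theorem 1.** *Consider the Bayes-optimal case.*

*(a) If $\xi$ is convex on $\mathbb S_+$, then (3) holds for every bounded prior and every $M$.*

*(b) Otherwise, let $\rho\succ0$ be a point at which the second derivative of $\xi$ is negative in some symmetric direction. Let $P$ be any finitely supported prior with $\mathbb E XX^\top=\rho$. Then there are $q\succ0$ and $c>0$ such that, for all large $\lambda$, the model with covariance $\lambda\xi$ satisfies*
$$\Phi(\rho)\ge\bar F(\rho,q)+c\lambda.$$

For symmetric tensors, (3) is thus always valid exactly when $p$ is even or $k=1$. Two negatively correlated Rademacher spikes give a counterexample at order three. So does the asymmetric matrix with independent Rademacher factors.

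The choice $q=M$ in (3) gives $\Phi(M)\le F(M)$, which is the inequality behind the replica formula. It turns out to need no convexity. Define
$$\Psi(M)=\inf_{r\in\mathbb S_+}\sup_{R\succ0}\Big\{\xi(M)-\tfrac12\xi(R)+\psi(r)-\tfrac12\,r\cdot M^\top R^{-1}M\Big\}.$$

**Theorem 2.** *For every $\xi$ of the form (2), every bounded prior, every sequence $\nu_N$ as above and every $M\in\mathbb R^{k\times k}$,*
$$\Phi(M)\le\Psi(M)\le\phi_{\mathsf{RS}}.$$
*If $M\in\mathbb S_+$, then also $\Psi(M)\le F(M)$.*

To state the lower bound, call $M\in\mathbb S_+$ a *fixed point* if $M=2\nabla\psi(r)$ for $r=\nabla\xi(M)$. Let
$$P_y(dx)\propto e^{y\cdot x-\frac12x\cdot rx}P(dx)$$
be the posterior of $X$ given $y=rX+r^{1/2}z$. Denote its mean by $\eta(y)$ and its covariance by $v(y)$. The fixed point is *stable* if the linearized state evolution
$$\mathcal L\Delta=\mathbb E\big[v(y)\,\nabla^2\xi(M)[\Delta]\,v(y)\big],$$
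acting on symmetric matrices, has spectral radius less than one. It is *dominant* if $F(Q)\le F(M)$ for every fixed point $Q\succeq M$.

**Theorem 3.** *In the Bayes-optimal case, every stable dominant fixed point $M$ satisfies*
$$\Phi(M)=\Psi(M)=F(M).$$

Dominance places no condition on smaller overlaps, so $M$ need not attain $\phi_{\mathsf{RS}}$. In particular, the largest fixed point is always dominant. For a single order $p$, it is known that $N^{-1}\log Z_N\to\phi_{\mathsf{RS}}$ [CMX22]. Theorem 3 then identifies $\phi_{\mathsf{RS}}-F(M)$ as the exact exponential decay rate of the posterior mass at overlap $M$. This applies to a stable informative state below the reconstruction threshold.

The bound $\Psi$ is also attained away from the fixed points, by rescaled priors.

**Corollary 4.** *Let $S$ be an invertible $k\times k$ matrix, and let $Q$ be a stable dominant fixed point for the covariance $\xi^S(R)=\xi(S^\top RS)$. If $\nu_N$ is the law of $xS$ with $x\sim P^{\otimes N}$, then $\Phi(M)=\Psi(M)$ at $M=S^\top Q$.*

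As an example, take the asymmetric matrix with independent Rademacher factors, and $S=\mathrm{diag}(s_1,s_2)$. The map $r\mapsto\mathbb E\tanh(r+\sqrt r z)$ is strictly concave, with slope one at zero [DAM17]. When $\lambda s_1^2s_2^2>1$, the largest fixed point is therefore stable and has the form $qI$. The value $q$ increases continuously from $0$ to $1$ with $\lambda s_1^2s_2^2$. The matrices $qS$ cover all positive diagonal matrices, so Theorem 2 cannot be improved at any of them.

**Remark.** Dominance cannot be dropped from Theorem 3. For a centered prior and a single order $p\ge3$, the point $M=0$ is a stable fixed point with $F(0)=0$. Suppose that $\phi_{\mathsf{RS}}>0$. By concentration, the likelihood ratio $\Lambda(Y)=Z_N$ exceeds $e^{N\phi_{\mathsf{RS}}/2}$ with probability at least $1-e^{-cN}$. A change of measure gives
$$\Pr(\Lambda(W)\ge e^{-cN/2})\le e^{-N\phi_{\mathsf{RS}}/2}+e^{-cN/2}.$$
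Since $Z_N(0,\epsilon)\le e^{C\epsilon N}\Lambda(W)$, we get $\Phi(0)\le-c/2$. We do not determine the Bayes-optimal potential outside the points covered by Theorem 3.

## 2 Comment on the existing bounds

For rank-one symmetric matrices, the Franz–Parisi potential is given by a Parisi-type formula [GKKZ23]. For Ising mixed $p$-spin models it is studied in [AES25]. At odd orders with scalar spins, Talagrand's positivity principle can take the place of convexity, as in [Che19, CHL21]. The sign obstruction at odd order and higher rank is discussed in [LBM21]. The *unconstrained* free entropy was later found for all orders and ranks in [CMX22], by an argument that uses the Bayes-optimal structure.

At fixed overlap one faces a non-convex vector spin glass. Mourrat [Mou21, Mou23] bounds the free energy of such models by the solution of an infinite-dimensional Hamilton–Jacobi equation. When $\xi$ is convex on $\mathbb S_+$, this leads to a Parisi formula [CM25]. Theorem 1(a) is therefore essentially known, and we include it to complete the dichotomy. Theorem 1(b) is in line with the saddle structure of the bipartite replica-symmetric functional [BGG11]. Non-convex multi-species models with centered Ising spins are solved in [CIM25], whereas an overlap constraint acts as an external field. To our knowledge, neither the inequality $\Phi\le F$ nor the value of $\Phi$ at a metastable state was known for general non-convex models.

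Our upper bound borrows from [Mou21] the idea of obtaining Ghirlanda–Guerra identities [GG98] at a point where the free entropy touches a test function. Identities with at most four replicas suffice here. They replace ultrametricity and synchronization [Pan18].

The main new step is the choice of test function. It makes the comparison depend on the convexity of $\xi$ in the *inverse* of the overlap, which holds in every model and is a case of Ando's inequalities [And79]. The price is a supremum over the strength of an auxiliary field. That supremum costs nothing, because each field strength defines a likelihood ratio, and none of these can outperform the true one.

Our lower bound conditions on a message-passing iteration, following Bolthausen [Bol14, Bol19], and restricts to a band around its output, as in [Sub24]. We then apply Theorem 2 to a model planted inside the band, in place of a second moment computation. The passage from a planted model to a null model is a familiar one; see [CKPZ18].

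## 3 Proof of the theorems

We use two standard facts.

1. Kronecker products of positive semidefinite matrices are positive semidefinite. Hence all derivatives of $\xi$ at points of $\mathbb S_+$, in directions from $\mathbb S_+$, are nonnegative. In particular, $\nabla\xi(R)$ and $\nabla^2\xi(R)[\Delta]$ lie in $\mathbb S_+$ and increase with $R$, for $R,\Delta\in\mathbb S_+$.
2. The function $\psi$ is convex and $C^1$ on $\mathbb S_+$. Its gradient satisfies $2\nabla\psi(r)=\mathbb E[\eta\eta^\top]=\mathbb E[\eta X^\top]$, and is bounded and increasing in $r$. See [LM19, CMX22].

Let $\mu$ be any nonzero finite measure on $\{|x|^2\le K^2N\}$, and write $\tilde x=x^{\otimes2}/\sqrt N$. For $t\in[0,1]$, $\sigma\in\mathbb R^{k\times k}$ and $\tau\in\mathbb R^{k^2\times k^2}$, consider the exponent
$$\mathcal H(x)=\sqrt t\,H(x)-\frac{tN}2\xi(R(x,x))+z\cdot x\sigma-\frac12|x\sigma|^2+\tilde z\cdot\tilde x\tau-\frac12|\tilde x\tau|^2,$$
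where $z$ and $\tilde z$ are independent standard Gaussian matrices. Set
$$\hat f(t,\sigma,\tau)=\frac1N\log\int e^{\mathcal H}d\mu,\qquad f=\mathbb E\hat f,\qquad f(t,\sigma)=f(t,\sigma,0).$$
Let $\langle\cdot\rangle$ be the Gibbs average over independent replicas $x^1,x^2,\dots$, and write $R_{l,l'}=R(x^l,x^{l'})$. The matrices $Q=\mathbb E\langle R_{1,2}\rangle$ and $\tilde Q=\mathbb E\langle R_{1,2}^{\otimes2}\rangle$ are positive semidefinite and bounded, with $|Q|\le K^2$. Gaussian integration by parts gives
$$\partial_tf=-\tfrac12\mathbb E\langle\xi(R_{1,2})\rangle\le0,\qquad\nabla_\sigma f=-Q\sigma,\qquad\nabla_\tau f=-\tilde Q\tau. \tag{4}$$

### 3.1 The upper bound

For later use, we isolate what is needed about the spike. Let $\Lambda_*$ be the density of $y=x^*r^{1/2}+z$ with respect to the standard Gaussian measure. This subsection uses only the following property.

> **(L)** The norm $|x^*|/\sqrt N$ is bounded, and $N^{-1}\log\Lambda_*(y)\to\psi(r)$ in $L^1$ for each $r\in\mathbb S_+$. The limit $\psi$ is convex and $C^1$, with bounded gradient in $\mathbb S_+$.

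For i.i.d. rows, the convergence is the law of large numbers. The proof rests on a comparison inequality and two algebraic facts.

**Proposition 5 (Interpolation bound).** *Fix $\kappa>0$ and $B\in\mathbb R^{k\times k}$. As $N\to\infty$, uniformly in $\mu$,*
$$f(1,0)\le\max_{|\sigma|\le|B|/\kappa}\Big\{f(0,\sigma)+B\cdot\sigma-\frac\kappa2|\sigma|^2\Big\}-\frac12\min_{Q\in\mathbb S_+,\,|Q|\le K^2}\Big\{\xi(Q)+B\cdot(Q+\kappa I)^{-1}B\Big\}+o(1).$$

**Lemma 6.** *The map $G\mapsto\xi(G^{-1})$ is convex on positive definite matrices. Moreover, for $R\succ0$,*
$$\xi(R)\ge\xi(M)+\nabla\xi(M)\cdot(M-MR^{-1}M)\qquad\text{for all }M\in\mathbb S_+, \tag{5}$$
$$2\xi(M)\le\xi(R)+\xi(M^\top R^{-1}M)\qquad\text{for all }M\in\mathbb R^{k\times k}. \tag{6}$$

**Lemma 7.** *There is a fixed point $Q$ with $F(Q)=\phi_{\mathsf{RS}}$.*

***Proof of Theorem 2.*** Condition on $x^*$, and let $\mu$ be the restriction of $\nu_N$ to $\{|R(x,x^*)-M|\le\epsilon\}$. If $\mu=0$ there is nothing to bound. Otherwise, Gaussian concentration gives
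$$N^{-1}\log Z_N(M,\epsilon)\le\xi(M)+f(1,0)+C\epsilon+o_{\mathbb P}(1). \tag{7}$$

Fix $r\in\mathbb S_+$ and $\kappa>0$, and apply Proposition 5 with $B=Mr^{1/2}$. Define
$$\Lambda_\sigma(y)=\int e^{y\cdot x\sigma-\frac12|x\sigma|^2}d\nu_N(x).$$
We have $x^*r^{1/2}\cdot x\sigma=N\,(R(x,x^*)r^{1/2})\cdot\sigma$. Using the overlap constraint and then dropping it, we get
$$f(0,\sigma)+B\cdot\sigma\le N^{-1}\mathbb E_z\log\Lambda_\sigma(y)+\epsilon|r^{1/2}||\sigma|,\qquad y=x^*r^{1/2}+z.$$

Each $\Lambda_\sigma$ is a probability density with respect to the standard Gaussian measure. Hence $\mathbb E[\Lambda_\sigma(y)/\Lambda_*(y)]=1$, and so $\mathbb E(\log\Lambda_\sigma(y)-\log\Lambda_*(y))_+\le1$. By (L), for each fixed $\sigma$,
$$N^{-1}\mathbb E_z\log\Lambda_\sigma(y)\le\psi(r)+o_{\mathbb P}(1).$$
By (4), $f(0,\cdot)$ is Lipschitz on $\{|\sigma|\le|B|/\kappa\}$, uniformly in $N$ and $\mu$. A finite net therefore bounds the maximum in Proposition 5 by $\psi(r)+C\epsilon/\kappa+o_{\mathbb P}(1)$.

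In the minimum, put $R=Q+\kappa I$ and use $\xi(Q)\ge\xi(R)-C\kappa$. Choosing first $\kappa$ and then $\epsilon$ small, we obtain
$$\Phi(M)\le\xi(M)+\psi(r)-\tfrac12\inf_{R\succ0}\big\{\xi(R)+r\cdot M^\top R^{-1}M\big\}.$$
Since $r$ was arbitrary, $\Phi(M)\le\Psi(M)$.

If $M\in\mathbb S_+$, take $r=\nabla\xi(M)$. By (5), the last infimum is at least $\xi(M)+r\cdot M$. This gives $\Psi(M)\le F(M)$.

It remains to show that $\Psi(M)\le\phi_{\mathsf{RS}}$, and we may assume $\Psi(M)>-\infty$. The expression defining $\Psi$ is convex in $r$ and, by Lemma 6, concave in $R^{-1}$. Apply Sion's minimax theorem with $r$ restricted to $\operatorname{tr}r\le n$. It provides $R_n\succ0$ such that, with $Q_n=M^\top R_n^{-1}M$,
$$\Psi(M)-\tfrac1n\le\xi(M)-\tfrac12\xi(R_n)+\psi(r)-\tfrac12r\cdot Q_n\qquad\text{whenever }\operatorname{tr}r\le n.$$
Since $\xi(R_n)\ge0$, the choice $r=I$ shows that $Q_n$ is bounded. Let $Q$ be a limit point. By (6),
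$$\Psi(M)\le\tfrac12\xi(Q)+\psi(r)-\tfrac12r\cdot Q$$
for every $r\in\mathbb S_+$, which proves the claim. ∎

The possible overlaps lie in a compact set. Covering it by finitely many of the balls supplied by Theorem 2, we also obtain, under (L),
$$N^{-1}\log Z_N\le\phi_{\mathsf{RS}}+o_{\mathbb P}(1). \tag{8}$$

The proof of Proposition 5 uses a Jensen inequality that holds at contact points, whether or not $\xi$ is convex.

**Lemma 8.** *Fix $c_0>0$ and write $\omega=(\sigma,\tau)$. Suppose that $\sigma$ and $\tau$ are invertible, that they and their inverses have norm at most $c_0$, and that*
$$f(t,\omega+a)\le f(t,\omega)+\nabla_\omega f(t,\omega)\cdot a+c_0|a|^2\quad\text{for all }a. \tag{9}$$
*Then $\mathbb E\langle\xi(R_{1,2})\rangle\ge\xi(Q)-o(1)$, uniformly in $t$, $\omega$ and $\mu$.*

***Proof of Proposition 5.*** By (4), an unconstrained maximizer of the first expression in braces satisfies $\sigma=(Q+\kappa I)^{-1}B$. The constraint on $|\sigma|$ is therefore inactive, and the right side is locally Lipschitz in $B$, uniformly in $N$ and $\mu$. So we may assume that $B$ is invertible.

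Fix $\delta\in(0,1)$ and set
$$U(t)=\max_{\sigma,\tau}\Big\{f(t,\sigma,\tau)+\sqrt{1-t}\,B\cdot\sigma-\frac\kappa2|\sigma|^2+\delta\operatorname{tr}\tau-\frac12|\tau|^2\Big\}.$$
The maximum exists because $f$ is bounded above, by Jensen's inequality. At a maximizer, (4) gives
$$\sigma=\sqrt{1-t}\,(Q+\kappa I)^{-1}B,\qquad\tau=\delta(\tilde Q+I)^{-1}. \tag{10}$$
The maximizers stay in a compact set, so $U$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Where $U$ is differentiable, its derivative is the partial derivative in $t$ at any maximizer:
$$U'(t)=-\tfrac12\mathbb E\langle\xi(R_{1,2})\rangle-\tfrac12B\cdot(Q+\kappa I)^{-1}B\le0.$$

For $t\le1-\delta$, maximality and (10) verify the hypotheses of Lemma 8, with $c_0$ independent of $N$, $t$ and $\mu$. Let $2c$ be the minimum in the statement. Then $U'(t)\le-c+o(1)$ for almost every such $t$.

Now $U(1)\ge f(1,0)$. Jensen's inequality in $\tilde z$ gives $f(0,\sigma,\tau)\le f(0,\sigma)$, so $U(0)$ exceeds the maximum in the statement by at most $k^2\delta^2/2$. We integrate in $t$, let $N\to\infty$, and then let $\delta\to0$. ∎

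***Proof of Lemma 8.*** We write $\approx$ for equality up to a uniform $o(1)$.

*Concentration.* Let $L(x)=x^\top(z-x\sigma)/N$, so that $\nabla_\sigma\hat f=\langle L\rangle$. In a unit direction $a$, the second derivative of $\hat f$ in $\sigma$ is at least
$$N\big\langle((L-\langle L\rangle)\cdot a)^2\big\rangle-K^2.$$
Taking expectations and using (9), we get $\mathbb E\langle|L-\langle L\rangle|^2\rangle\le C/N$.

The same lower bound and (9) give, for $0<s\le1$,
$$s\,(\nabla_\sigma\hat f-\nabla_\sigma f)\cdot a\le|\hat f-f|(t,\sigma+sa,\tau)+|\hat f-f|(t,\sigma,\tau)+Cs^2.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\hat f\le C/N$ at these points. Take $s=N^{-1/4}$, and let $\pm a$ run over a basis. This yields
$$\mathbb E\langle|L+Q\sigma|\rangle\le CN^{-1/4}.$$

*Ghirlanda–Guerra identities.* Let $G$ be a bounded deterministic function of $n$ replicas. Integration by parts in $z$ gives
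$$\mathbb E\langle G\,L(x^1)\rangle=\mathbb E\Big\langle G\Big(\sum_{l=2}^nR_{1,l}-nR_{1,n+1}\Big)\Big\rangle\sigma.$$
We replace $L$ by $-Q\sigma$ and multiply by $\sigma^{-1}$. The same argument applies to $(\tilde x,\tilde z,\tau)$, for which the overlap is $R^{\otimes2}$. Hence, for every linear function $u$ of $R$ or of $R^{\otimes2}$,
$$n\,\mathbb E\langle G\,u(R_{1,n+1})\rangle\approx\mathbb E\langle G\rangle\,\mathbb E\langle u(R_{1,2})\rangle+\sum_{l=2}^n\mathbb E\langle G\,u(R_{1,l})\rangle. \tag{11}$$

*Symmetry of the overlap.* Let $\alpha_{ll'}$ be a fixed entry of $R_{l,l'}-R_{l,l'}^\top$. Then $\alpha_{ll'}=-\alpha_{l'l}$ and $\mathbb E\langle\alpha_{12}\rangle=0$. By (11),
$$2\mathbb E\langle\alpha_{12}\alpha_{13}\rangle\approx\mathbb E\langle\alpha_{12}^2\rangle,\qquad2\mathbb E\langle\alpha_{12}^2\alpha_{13}^2\rangle\approx\mathbb E\langle\alpha_{12}^4\rangle+\big(\mathbb E\langle\alpha_{12}^2\rangle\big)^2.$$
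The first relation says that $\mathbb E\langle(\alpha_{12}+\alpha_{23}+\alpha_{31})^2\rangle\approx0$. The polynomial
$$2(a^2b^2+b^2c^2+c^2a^2)-a^4-b^4-c^4$$
is divisible by $a+b+c$, so its mean at the bounded variables $(\alpha_{12},\alpha_{23},\alpha_{31})$ is $o(1)$. By the second relation, this mean is $3(\mathbb E\langle\alpha_{12}^2\rangle)^2+o(1)$. Therefore $\mathbb E\langle|R_{1,2}-R_{2,1}|^2\rangle\approx0$.

*Positive correlation.* Fix $j\ge1$, and let
$$S_1=\mathbb E\langle R_{1,2}^{\otimes(j+1)}\rangle,\qquad S_0=\mathbb E\langle R_{1,2}^{\otimes j}\rangle\otimes Q.$$
Both matrices are symmetric. Using (11) with $n=2$ and $n=3$, together with the symmetry just proved, we find
$$\mathbb E\langle R_{1,2}^{\otimes j}\otimes R_{1,3}\rangle\approx\frac{S_0+S_1}2,\qquad\mathbb E\langle R_{1,2}^{\otimes j}\otimes R_{3,4}\rangle\approx\frac{2S_0+S_1}3.$$
Let $D=N^{-(j+1)/2}\big(\langle x^{\otimes(j+1)}\rangle-\langle x^{\otimes j}\rangle\otimes\langle x\rangle\big)$. Expanding in replicas gives
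$$0\preceq\mathbb E\,D^\top D\approx S_1-(S_0+S_1)+\frac{2S_0+S_1}3=\frac{S_1-S_0}3.$$
By induction on $j$, we get $\mathbb E\langle R_{1,2}^{\otimes p}\rangle\succeq Q^{\otimes p}-o(1)I$. Pairing with $A_pA_p^\top$ and summing over $p$ finishes the proof. ∎

***Proof of Lemma 6.*** Suppose first that $M\succ0$, and write $R=M^{1/2}e^{E}M^{1/2}$ with $E$ symmetric. Diagonalizing $E$ shows that $s\mapsto\xi(M^{1/2}e^{sE}M^{1/2})$ is a nonnegative combination of exponentials. It is thus convex, and
$$\xi(R)\ge\xi(M)+\nabla\xi(M)\cdot M^{1/2}EM^{1/2}.$$
Since $E\succeq I-e^{-E}$ and $\nabla\xi(M)\succeq0$, this gives (5). The inequality extends to $M\in\mathbb S_+$ by continuity. For $M\succ0$, it says that $G\mapsto\xi(G^{-1})$ lies above its tangent at $M^{-1}$, which proves convexity.

Inequality (6) is the expansion of $\sum_p\big|\big((R^{1/2})^{\otimes p}-(R^{-1/2}M)^{\otimes p}\big)A_p\big|^2\ge0$. ∎

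***Proof of Lemma 7.*** The function $J(Q)=\inf_{r\in\mathbb S_+}\{\psi(r)-\frac12r\cdot Q\}$ is concave and upper semicontinuous on $\mathbb S_+$. It vanishes at $0$ and equals $-\infty$ outside a bounded set. So $\frac12\xi+J$ has a maximizer $Q_0$.

Put $r_0=\nabla\xi(Q_0)$ and $Q_1=2\nabla\psi(r_0)$. Convexity of $\psi$, and optimality of $Q_0$ along the segment to $Q_1$, give
$$\psi(r_0)-\tfrac12r_0\cdot Q_1=J(Q_1)\le J(Q_0)-\tfrac12r_0\cdot(Q_1-Q_0).$$
Hence $r_0$ attains the infimum defining $J(Q_0)$, and $F(Q_0)=\phi_{\mathsf{RS}}$.

The first-order conditions for this infimum are $Q_1\succeq Q_0$ and $r_0\cdot(Q_1-Q_0)=0$. Thus $J(Q_1)=J(Q_0)$ and $\xi(Q_1)\ge\xi(Q_0)$, so $Q_1$ is again a maximizer. Iterating produces a bounded increasing sequence along which $F=\phi_{\mathsf{RS}}$. Its limit is the required fixed point. ∎

### 3.2 The convex case and the counterexample

***Proof of Theorem 1(a).*** Let $\sigma_0=\nabla\xi(q)^{1/2}$, and apply Proposition 5 with $B=\kappa\sigma_0$. Since $f(0,\cdot)$ is Lipschitz on $\{|\sigma|\le|\sigma_0|\}$, the maximum there is at most $\frac\kappa2|\sigma_0|^2+f(0,\sigma_0)+C/\kappa$. Also, $\kappa^2(Q+\kappa I)^{-1}\succeq\kappa I-Q$. Letting $\kappa\to\infty$ after $N\to\infty$, we obtain
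$$f(1,0)\le f(0,\sigma_0)+\tfrac12\sup_{Q\in\mathbb S_+}\{\nabla\xi(q)\cdot Q-\xi(Q)\}+o(1).$$
By convexity on $\mathbb S_+$, the supremum is $\theta(q)$.

Take $\mu$ as in (7), and put $h=\nabla\xi(M)$. The overlap indicator is at most $\exp(Nh\cdot(R(x,x^*)-M)+N|h|\epsilon)$. With this bound the integral factorizes over the rows, and the law of large numbers gives
$$f(0,\sigma_0)\le\bar\psi(\nabla\xi(q),h)-h\cdot M+|h|\epsilon+o_{\mathbb P}(1).$$
Substituting in (7) yields (3). ∎

***Proof of Theorem 1(b).*** Take $q=\rho+s\Delta$, where $\Delta$ is a direction of negative second derivative. For small $s>0$,
$$2c_1:=\xi(q)+\nabla\xi(q)\cdot(\rho-q)-\xi(\rho)>0.$$

We claim that, for small $s$ and each $X\in\operatorname{supp}P$, the function
$$x\mapsto x\cdot\nabla\xi(\rho)X-\tfrac12x\cdot\nabla\xi(q)x$$
is maximized over $\operatorname{supp}P$ at $x=X$. By monotonicity and the homogeneity of each term of $\xi$, the kernel of $\nabla\xi(R)$ is the same for all $R\succ0$. If $x-X$ lies in this kernel, the values at $x$ and $X$ agree. Otherwise the value at $X$ is strictly larger when $s=0$. This persists for small $s$ because the support is finite, which proves the claim.

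For the covariance $\lambda\xi$, it follows that
$$\bar F(\rho,q)\le\lambda\Big(\nabla\xi(\rho)\cdot\rho-\tfrac12\nabla\xi(q)\cdot\rho-\theta(\rho)+\tfrac12\theta(q)\Big)+C\sqrt\lambda=\frac\lambda2\xi(\rho)-c_1\lambda+C\sqrt\lambda.$$
The single configuration $x=x^*$ already gives $\Phi(\rho)\ge\frac\lambda2\xi(\rho)-\mathrm{Ent}(P)$, where $\mathrm{Ent}$ is the Shannon entropy. The statement follows with $c=c_1/2$. ∎

### 3.3 The lower bound

Let $M$ be a fixed point and $r=\nabla\xi(M)$. Define
$$\xi_M(D)=\xi(M+D)-\xi(M)-r\cdot D,\qquad\psi_M(h)=\psi(r+h)-\psi(r)-\tfrac12h\cdot M.$$
The function $\xi_M$ is again of the form (2). Indeed, contracting some tensor factors of $A_pA_p^\top$ against $M\succeq0$ preserves positive semidefiniteness. Let $H_M$ be the Gaussian process with covariance $N\xi_M$.

For $y\in\mathbb R^{N\times k}$, we apply $\eta$ row by row. We write $\nu^y$ for the law of $d=x-\eta(y)$ when $x\sim\bigotimes_iP_{y_i}$. Finally, let $\pi$ be the law of $rX+r^{1/2}z$.

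The first ingredient says that the residual model $H_M$ achieves its annealed free entropy.

**Proposition 9.** *Suppose that $M$ is dominant. Let $y=y^{(N)}$ be deterministic, with empirical row distribution converging weakly to $\pi$, and let $\nu^y(E_N)\ge1/2$. Then*
$$\liminf_{N\to\infty}\frac1N\mathbb E\log\int_{E_N}e^{H_M(d)-\frac N2\xi_M(R(d,d))}\,d\nu^y(d)\ge0.$$

The second locates a copy of this model inside the original one.

**Proposition 10.** *Suppose that $M$ is stable, and let $\delta\in(0,1)$. On an enlarged probability space there are a $\sigma$-field $\mathcal F$ containing $\sigma(x^*)$, an $\mathcal F$-measurable matrix $y$ and set $E_N$, and a process $H'$ that is centered Gaussian given $\mathcal F$, with the following properties.*

*(i) The average of any Lipschitz function over the rows of $y$ converges in probability to its mean under $\pi$.*

*(ii) With probability tending to one, $\nu^y(E_N)\ge1/2$, and for all $d,d'\in E_N$ the points $x=\eta(y)+d$ and $x'=\eta(y)+d'$ satisfy*
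$$|R(x,x^*)-M|\le\delta,\qquad|R(x,x)-M-R(d,d)|\le C\delta,$$
$$|H(x)-y\cdot x+Nr\cdot M-H'(x)|\le C\delta N,$$
$$|\operatorname{Cov}(H'(x),H'(x')\mid\mathcal F)-N\xi_M(R(d,d'))|\le C\delta N.$$
*The constant $C$ does not depend on $\delta$.*

***Proof of Theorem 3.*** By Theorem 2, it is enough to prove $\Phi(M)\ge F(M)$. Take $\delta\le\epsilon$, and restrict the integral $Z_N(M,\epsilon)$ to $\eta(y)+E_N$. By Proposition 10(ii), its exponent on this set equals
$$\Big[y\cdot x-\frac N2r\cdot R(x,x)\Big]+\Big[H'(x)-\frac N2\xi_M(R(d,d))\Big]-\frac N2\theta(M)+O(\delta N).$$
The first bracket tilts $P^{\otimes N}$ into $\bigotimes_iP_{y_i}$. By (i), its normalizing constant is $\exp(N\psi(r)+o_{\mathbb P}(N))$.

Given $\mathcal F$, the logarithm of the remaining integral concentrates around its mean. By Gaussian interpolation and the covariance bound, replacing $H'(x)$ with $H_M(d)$ changes this mean by $O(\delta N)$. We now apply Proposition 9, along subsequences on which its hypotheses hold almost surely. The result is
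$$N^{-1}\log Z_N(M,\epsilon)\ge\psi(r)-\tfrac12\theta(M)-C\delta-o_{\mathbb P}(1).$$
Since $\delta$ is arbitrarily small, $\Phi(M)\ge F(M)$. ∎

***Proof of Corollary 4.*** Use the superscript $S$ for quantities in the Bayes-optimal model with covariance $\xi^S$. The process $x\mapsto H(xS)$ has covariance $N\xi^S$, and $R(xS,x^*)=S^\top R(x,x^*)$. Hence
$$\Phi(M)=\xi(M)-\xi^S(Q)+\Phi^S(Q).$$
The substitution $R=S^\top R'S$ gives the same relation between $\Psi(M)$ and $\Psi^S(Q)$. By Theorem 3, $\Phi^S(Q)=\Psi^S(Q)$. ∎

***Proof of Proposition 9.*** Consider the model (1) with covariance $\xi_M$, in which both the law of the spike and the reference measure are $\nu^y$.

We first check (L). The log-likelihood ratio of the linear channel of strength $h$ is a sum of independent terms with bounded variances. The mean of the $i$th term is a bounded continuous function of $y_i$. The normalized sum thus converges in $L^1$ to the $\pi$-average of this function. The limit vanishes at $h=0$, and its gradient is
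$$\tfrac12\mathbb E[(\eta'-\eta)(\eta'-\eta)^\top]=\nabla\psi(r+h)-\tfrac12M.$$
Here $\eta'$ is the posterior mean of $X$ given independent observations of strengths $r$ and $h$, and the equality follows from $\mathbb E[\eta'\mid y]=\eta$. So (L) holds with $\psi_M$.

A matrix $D\in\mathbb S_+$ is a fixed point for $(\xi_M,\psi_M)$ exactly when $M+D$ is one for $(\xi,\psi)$. Its replica-symmetric potential is $F(M+D)-F(M)$, which is nonpositive by dominance. Let $\Lambda$ be the likelihood ratio of the new model and $\mathbb P_1$ its planted law. Lemma 7 and (8) give $\mathbb P_1(\Lambda>e^{\gamma N})\to0$ for every $\gamma>0$.

Let $\Lambda'$ and $\mathbb P_1'$ be the corresponding objects for $\nu^y(\cdot\mid E_N)$, and let $\mathbb P_0$ be the law of pure noise. Then
$$\Lambda'\le2\Lambda,\qquad\mathbb P_1'\le2\mathbb P_1,\qquad\mathbb P_1'(\Lambda'<1/4)\le1/4.$$
For large $N$, the event $\{1/4\le\Lambda'\le2e^{\gamma N}\}$ therefore has $\mathbb P_1'$-probability at least $1/2$. Consequently,
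$$\mathbb P_0(\Lambda'\ge1/4)\ge e^{-\gamma N}/4.$$
Since $\log\Lambda'$ is $C\sqrt N$-Lipschitz in the noise, Gaussian concentration forces $\mathbb E_0\log\Lambda'\ge-C\sqrt\gamma\,N$ for large $N$. The integral in the statement is $\nu^y(E_N)\Lambda'$ evaluated on pure noise. Letting $\gamma\to0$ concludes the proof. ∎

***Proof of Proposition 10.*** We run $n$ steps of an iteration, where $n$ is chosen below and does not depend on $N$.

*The iteration.* Start from $y^1=x^*r+z^0r^{1/2}$, where $z^0$ is an independent standard Gaussian matrix. At step $t\le n$, put $b^t=\eta(y^t)$. Measurably choose a new block of $k$ orthonormal vectors, so that $V_t=\operatorname{span}(e_1,\dots,e_{kt})$ contains the columns of $b^t$.

View column $\ell$ of $W_p$ as a $p$-tensor. Say that a multi-index $\alpha\in[kt]^{p-1}$ has *level* $t$ if it contains an index from block $t$. For each such $\alpha$ and each slot $j$, contract the tensor with the vectors indexed by $\alpha$ in all slots except $j$. Project the resulting vector onto $V_t^\perp$, and add an independent standard Gaussian vector of $V_t$. Call the result $w_{p,\ell,j,\alpha}$.

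For a matrix $b$ with columns $b_1,\dots,b_k$, define
$$c(b)_{(p,\ell,j,\alpha),m}=\sum_{a\in[k]^p:\,a_j=m}A_p(a,\ell)\prod_{i\ne j}\frac{e_{\alpha_i}\cdot b_{a_i}}{\sqrt N},\qquad g(b)=w\,c(b).$$
Here $w$ has as columns the vectors $w_{p,\ell,j,\alpha}$ of all levels up to $n$. Only levels up to $t$ contribute to $g(b^t)$, so we may continue with
$$y^{t+1}=x^*r+g(b^t).$$

*The law of the fields.* Step $t$ reveals the projection of $W$ onto a subspace determined by the past. Its spanning tensors have exactly one factor orthogonal to $V_t$, with the others in $V_t$. They have at least two factors orthogonal to $V_{t-1}$. This subspace is therefore orthogonal to those revealed earlier, and the pieces for different $(p,\ell,j,\alpha)$ are mutually orthogonal.

By induction, the columns of $w$ are i.i.d. standard Gaussian vectors, independent of $(x^*,z^0)$. Let $\mathcal F$ be generated by $x^*$, $z^0$ and $w$. Given $\mathcal F$, the unrevealed component of $W$ is still standard Gaussian.

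If $b$ and $b'$ have columns in $V_n$ and norms $O(\sqrt N)$, summing over $\alpha$ gives
$$c(b)^\top c(b')=\nabla\xi(R(b,b')),\qquad|c(b)-c(b')|\le C|b-b'|/\sqrt N. \tag{12}$$
The constant does not depend on $n$, because $c(b)$ lists the orthonormal coordinates of fixed linear images of tensor powers of $b/\sqrt N$.

*Decomposition of $H$.* Let $\Pi$ be the projection onto $V_n$. Complete the basis with a last block spanning $V_n^\perp$, and sort the basis tensors by the highest block in which they have an index. There are three cases.

- That block occurs exactly once. These are the revealed components. They contribute $g(\Pi x)\cdot x+O_{\mathbb P}(\sqrt N)$, where the error comes from the auxiliary Gaussian vectors.
- It occurs at least twice and is not the last block. There are boundedly many such components, each standard Gaussian given $\mathcal F$. They contribute $O_{\mathbb P}(\sqrt N)$.
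- The last block occurs at least twice. We call this contribution $H'(x)$.

Thus, uniformly over $|x|\le K\sqrt N$,
$$H(x)=g(\Pi x)\cdot x+H'(x)+O_{\mathbb P}(\sqrt N). \tag{13}$$
Write $R^\parallel=R(\Pi x,\Pi x')$ and $R^\perp=R(x,x')-R^\parallel$. Given $\mathcal F$, the process $H'$ is centered Gaussian with covariance
$$N\big[\xi(R^\parallel+R^\perp)-\xi(R^\parallel)-\nabla\xi(R^\parallel)\cdot R^\perp\big]. \tag{14}$$

*Convergence.* The rows of $(x^*,z^0,w)$ are i.i.d., the matrices $c(b^t)$ are bounded, and $\eta$ is bounded and Lipschitz. We may therefore use the law of large numbers uniformly over the possible coefficient matrices. By (12) and induction, each $y^t$ satisfies (i), and in probability
$$R(b^t,b^t)\to M,\qquad R(b^t,x^*)\to M,\qquad R(b^t,b^{t+1})\to\Gamma_t,$$
where $b^{n+1}=\eta(y^{n+1})$. The limits $\Gamma_t$ are given by $\Gamma_0=0$ and, with $s=\nabla\xi(\Gamma_t)$,
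$$\Gamma_{t+1}=\mathbb E[uu^\top],\qquad u=\mathbb E_{z'}\,\eta\big(rX+s^{1/2}z+(r-s)^{1/2}z'\big).$$
Here $z'$ is an independent copy of $z$. Inductively $0\preceq\Gamma_t\preceq M$, so $0\preceq s\preceq r$.

The Jacobian of $\eta$ is $v$. The Gaussian Poincaré inequality in $z'$, followed by the monotonicity of $\nabla^2\xi$, gives
$$M-\Gamma_{t+1}\preceq\mathbb E\big[v\,(\nabla\xi(M)-\nabla\xi(\Gamma_t))\,v\big]\preceq\mathcal L(M-\Gamma_t).$$
Since $\mathcal L$ preserves order, $M-\Gamma_t\preceq\mathcal L^tM$, which tends to zero by stability. Fix $n$ with $2\operatorname{tr}(M-\Gamma_n)<\delta^2$, and put $y=y^{n+1}$. Then $|\eta(y)-b^n|\le\delta\sqrt N$ with probability tending to one.

*The band.* Let $E_N$ consist of the points $d$ in the support of $\nu^y$ such that
$$|\Pi d|\le\delta\sqrt N,\qquad|R(\eta(y)+d,x^*)-M|\le\delta.$$
Under $\nu^y$, the rows of $d$ are independent, centered and bounded, and $\Pi$ has bounded rank. Chebyshev's inequality gives $\nu^y(E_N)\to1$ in probability.

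For $d\in E_N$ and $x=\eta(y)+d$, we have, with probability tending to one,
$$|\Pi x-b^n|\le2\delta\sqrt N,\qquad|(I-\Pi)x-d|\le2\delta\sqrt N.$$
Hence $R^\parallel=M+O(\delta)$ and $R^\perp=R(d,d')+O(\delta)$. This gives the self-overlap estimate in (ii) and, by (14), the covariance estimate.

Finally, $\|w\|_{\mathrm{op}}\le2\sqrt N$ with probability tending to one. By (12),
$$g(\Pi x)\cdot x=g(b^n)\cdot x+O(\delta N)=y\cdot x-Nr\cdot M+O(\delta N).$$
Together with (13), this gives the remaining estimate. ∎
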